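# The Worst-Case Size of Extended Formulations for the Clique Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heilporn, Labbé, Marcotte and Savard described several classes of facets of the two-commodity clique pricing polyhedron. We ask how small a complete linear description can be when arbitrary auxiliary variables are allowed. With $m$ commodities and $n$ toll arcs, the worst-case number of inequalities is $n\binom{m+n}{m}$, up to a factor $2^{O(\min\{m,n\})}$. It is thus $\Theta(n^3)$ for two commodities, $\Theta(n^{m+1})$ for every fixed $m$, and $\Theta(m^n)$ for every fixed $n$. For fixed $m$, enumerating all assignments of commodities to paths is therefore optimal in the worst case, up to a constant factor. For fixed $n$, we also construct instances on which $\Omega(m^{\lceil n/2\rceil})$ demand-independent inequalities are needed merely to obtain the optimal revenue for all demands. No complexity assumption is used.

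**Keywords.** Network pricing, mixed-integer programming, extended formulations, lower bounds, clique.

## 1 Introduction

In the Clique Pricing Problem, a highway manager sets a toll for each entry-exit pair. Each group of users, or commodity, then selects a cheapest route, possibly a toll-free one. When toll arcs are read as products, the model becomes maximum utility product pricing (Shioda et al. [15]) or unit-demand envy-free pricing (Guruswami et al. [8]). Exact methods rely on mixed-integer formulations, several of which are compared by Fernandes et al. [6].

Heilporn et al. studied the convex hull of feasible solutions, first for one commodity [9] and then for two [10]. Their facet-defining inequalities close most of the integrality gap on their test problems. One may hope to complete the list, extend it to a few more commodities, and compress it by means of auxiliary variables. With two commodities and $n$ toll arcs, for instance, the hull has dimension only $5n$, and the exponentially many Strengthened Shortest Path (SSP) inequalities of [10] can be separated in time $O(n\log n)$.

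The present paper determines how far this approach can go. For a fixed number $m$ of commodities, one can list all $(n+1)^m$ assignments and apply the disjunctive construction of Balas [2], which gives $O(n^{m+1})$ inequalities. We prove that, in the worst case, no linear description of the hull improves on this by more than a constant factor. We also obtain the exact order $\Theta(m^n)$ for fixed $n$. For arbitrary $m$ and $n$, our bounds agree up to a factor $2^{O(\min\{m,n\})}$.

Lower bounds of this kind originate with Yannakakis [16]. Superpolynomial bounds were obtained by Fiorini et al. [7] and Rothvoss [14], and a near-cubic bound has recently been announced for the spanning tree polytope [17]. Two works are close to ours in spirit. Kwan et al. [12] constructed polytopes with at most $N$ vertices and dimension $N^{o(1)}$ that require $N^{1-o(1)}$ inequalities. Conforti et al. [4] showed that Balas' construction for two polytopes is optimal with respect to the number of *variables*. For the clique pricing polyhedron with fixed $m$, we know of no earlier superlinear lower bound.

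Section 2 recalls the model and states the main result. Section 3 introduces a family of inequalities modelled on the SSP inequalities. Section 4 derives the lower bounds from this family and gives a matching formulation. Section 5 treats triangle and monotonicity constraints, as well as formulations that need only predict the revenue.

## 2 Mathematical formulation and main result

Let $\mathcal K=\{1,\dots,m\}$ be the set of commodities and $\mathcal A=\{1,\dots,n\}$ the set of toll arcs. Commodity $k$ pays $u^k$ on its toll-free path and $c^k_a+t_a$ on the path through arc $a$, where $t_a$ is the toll. Its *reservation price* for $a$ is $v^k_a=u^k-c^k_a$. Tolls are bounded by constants $N_a\ge\max\{0,\max_k v^k_a\}$.

A vector $(\mathbf t,\mathbf p,\mathbf x)$ is a *feasible solution* if, for all $k\in\mathcal K$ and $a\in\mathcal A$,

$$0\le t_a\le N_a,\qquad x^k_a\in\{0,1\},\qquad \sum_{a'\in\mathcal A}x^k_{a'}\le1,\qquad p^k_a=t_ax^k_a, \tag{1}$$

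$$s^k:=\sum_{a'\in\mathcal A}\big(v^k_{a'}x^k_{a'}-p^k_{a'}\big)\ \ge\ \max\{0,\,v^k_a-t_a\}. \tag{2}$$

We regard the toll-free path as option $0$, with $v^k_0=t_0=0$. Constraints (2) then say that each commodity takes an option that maximizes its *surplus* $v^k_a-t_a$. Given demands $\eta^k\ge0$, the manager maximizes $\sum_k\eta^k\rho^k$, where $\rho^k=\sum_ap^k_a$.

These are exactly the solutions of constraints (7)–(13) in [10], after the preprocessing that sets $x^k_a=0$ when $v^k_a<0$. They form a finite union of polytopes, and we denote their convex hull by $\mathcal P$. Every face of $\mathcal P$ is the convex hull of the feasible solutions it contains.

An *extended formulation* of a polytope $\mathcal R$ is a polyhedron $\mathcal Q$ together with an affine map sending $\mathcal Q$ onto $\mathcal R$. Its *size* is the number of inequalities that define $\mathcal Q$. Variables and equations are not counted, and coefficients may be arbitrary real numbers. The least size is the *extension complexity* $\operatorname{xc}(\mathcal R)$. It cannot increase when one passes to a face or to an affine image.

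Let $X(m,n)$ be the largest value of $\operatorname{xc}(\mathcal P)$ over all instances with $m$ commodities and $n$ toll arcs.

**THEOREM 1** *For all $m,n\ge1$, with $\mu=\min\{m,n\}$,*

$$44^{-\mu-1}\;n\binom{m+n}{m}\ \le\ X(m,n)\ \le\ 2^{\mu+3}\;n\binom{m+n}{m}.$$

*In particular, $X(m,n)=\Theta(n^{m+1})$ for fixed $m$, and $X(m,n)=\Theta(m^n)$ for fixed $n$. For two commodities and $n\ge6$,*

$$\tfrac14\lfloor n/3\rfloor^3\ \le\ X(2,n)\ \le\ 16\,n(n+1)(n+2).$$

The proof is completed in Section 4.4. Throughout, $\alpha^+=\max\{\alpha,0\}$, and $[E]$ equals $1$ if condition $E$ holds and $0$ otherwise.

## 3 Valid inequalities

Suppose that commodity $k+1$ is indifferent between its own arc and the arc used by commodity $k$. The two surpluses then differ by a constant that depends only on the latter arc. Along a chain of commodities these constants add up, and they can be made to act as the digits of a number. We first study this structure on its own.

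Fix integers $h\ge0$ and $B$, and a set $I\subseteq\{1,\dots,B-1\}$ of $q\ge2$ digits. For $d\in I^h$ and a real number $c\in[0,B]$, put

$$\sigma_1=c,\qquad \sigma_{k+1}=\sigma_k+d_kB^k\quad(1\le k\le h). \tag{3}$$

By induction, $0\le\sigma_k\le B^k$. A vector $(\mathbf w,\mathbf y,\mathbf z)$ is *admissible* if, for some such pair $(d,c)$,

$$z_{ki}=[d_k=i],\qquad y_{ki}=\sigma_kz_{ki},\qquad w_j\ge(j+1-c)^+\qquad(1\le k\le h;\ i,j\in I). \tag{4}$$

If $c\in I$ and all the inequalities in (4) are tight, we call this vector the *test point* $(d,c)$. There are $q^{h+1}$ test points. A polytope is an *$(h,q)$-chain polytope* if it is the convex hull of a set of admissible vectors that includes every test point.

We associate an inequality with each test point $(b,j)$ and each array of signs $\varepsilon_{ki}\in\{-1,+1\}$, where $1\le k\le h$ and $i\in I$. The signs play the part of the arbitrary arc subset in the SSP inequalities. Put $\theta_1=j+1$ and $\theta_{k+1}=\theta_k+b_kB^k$, and define the linear function

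$$L_{b,j,\varepsilon}=w_j+\sum_{k=1}^h\Bigg(\sum_{i<b_k}\big((\theta_{k+1}-iB^k)z_{ki}-y_{ki}\big)-\sum_{i\ne b_k:\ \varepsilon_{ki}=-1}\big(\theta_kz_{ki}-y_{ki}\big)\Bigg). \tag{5}$$

**PROPOSITION 1** *At an admissible vector, with $\Delta_k=\theta_k-\sigma_k$,*

$$L_{b,j,\varepsilon}=(w_j-\Delta_1^+)+\Delta_{h+1}^++\sum_{k:\ d_k\ne b_k}(\varepsilon_{kd_k}\Delta_k)^+. \tag{6}$$

*Hence $L_{b,j,\varepsilon}\ge0$ is valid for every chain polytope with these parameters.*

**Proof** Both $\theta_k$ and $\sigma_k$ lie in $[0,B^k]$, so $|\Delta_k|\le B^k$. Moreover, $\Delta_{k+1}=\Delta_k+(b_k-d_k)B^k$. Thus $\Delta_{k+1}$ is nonnegative if $d_k<b_k$, equal to $\Delta_k$ if $d_k=b_k$, and nonpositive if $d_k>b_k$. In all three cases,

$$[d_k<b_k]\,\Delta_{k+1}=\Delta_{k+1}^+-\Delta_k^++[d_k\ne b_k]\,\Delta_k^+.$$

The left-hand side is the first inner sum in (5). The second inner sum equals $[d_k\ne b_k,\ \varepsilon_{kd_k}=-1]\,\Delta_k$. Since $\Delta_k^+-\Delta_k=(-\Delta_k)^+$, the term of index $k$ in (5) is

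$$\Delta_{k+1}^+-\Delta_k^++[d_k\ne b_k]\,(\varepsilon_{kd_k}\Delta_k)^+.$$

Summing over $k$ gives (6). Finally, $w_j\ge\Delta_1^+$ by (4). □

At the test point $(d,c)$, the integer $\sigma_{h+1}$ has digits $d_h,\dots,d_1,c$ in base $B$. We order the test points by this integer, and denote the resulting strict total order by $\succ$.

**LEMMA 1** *Let $(b,j)$ be a test point.*

*(i) For every $\varepsilon$, the function $L_{b,j,\varepsilon}$ equals $1$ at $(b,j)$.*

*(ii) For every test point $(d,c)\succ(b,j)$, there are signs $\gamma_1,\dots,\gamma_h$ with the following property: $L_{b,j,\varepsilon}$ vanishes at $(d,c)$ whenever $\varepsilon_{kd_k}=\gamma_k$ for all $k$ such that $d_k\ne b_k$.*

**Proof** The first term of (6) vanishes at every test point. At $(b,j)$, the sum in (6) is empty and $\Delta_{h+1}=1$, which proves (i). At a larger test point, $\sigma_{h+1}$ is larger by at least one, so $\Delta_{h+1}\le0$. It then suffices to choose $\gamma_k$ such that $\gamma_k\Delta_k\le0$. □

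## 4 Assessing the size of extended formulations

### 4.1 A lower bound for chain polytopes

We use the rectangle covering method of Yannakakis [16], in a counting form similar to that of Kaibel and Weltge [11]. In this subsection, the signs $\varepsilon_{ki}$ are independent and uniformly distributed. The next lemma is a standard shifting argument.

**LEMMA 2** *Consider a finite family of conditions, each of which prescribes the values of some of the signs. If every prescribed value is replaced by $+1$, the probability that at least one condition holds does not increase.*

**Proof** Make the replacement for one sign at a time, and fix the values of all other signs. If a condition that does not involve this sign holds, the conditional probability is $1$ both before and after the replacement. Otherwise, if some condition involving this sign has all its other prescriptions met, the probability is at least $1/2$ before and exactly $1/2$ after. In the remaining case it is $0$ both before and after. □

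The last step of the following proof is in the spirit of the encoding arguments of Alweiss et al. [1].

**LEMMA 3** *For every set $T$ of test points,*

$$\sum_{(b,j)\in T}\Pr\big(L_{b,j,\varepsilon}>0\text{ at all points of }T\big)\ \le\ 2^h.$$

**Proof** Fix $(b,j)\in T$. If $L_{b,j,\varepsilon}$ is positive on $T$, then the sign condition of Lemma 1(ii) fails for every $(d,c)\in T$ with $(d,c)\succ(b,j)$. By Lemma 2, this has probability at most that of the event

> $E_{b,j}$: no $(d,c)\in T$ with $(d,c)\succ(b,j)$ satisfies $\varepsilon_{kd_k}=+1$ for all $k$ such that $d_k\ne b_k$.

Call a test point $(d,c)$ *selected* if $\varepsilon_{kd_k}=+1$ for all $k$. The event $E_{b,j}$ involves none of the signs $\varepsilon_{kb_k}$. It is therefore independent of the event that $(b,j)$ is selected, which has probability $2^{-h}$. Both events occur exactly when $(b,j)$ is the largest selected point of $T$. Hence

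$$\Pr(E_{b,j})=2^h\,\Pr\big((b,j)\text{ is the largest selected point of }T\big).$$

As $(b,j)$ ranges over $T$, the events on the right are disjoint. □

**PROPOSITION 2** *Every $(h,q)$-chain polytope $\mathcal R$ satisfies $\operatorname{xc}(\mathcal R)\ge q^{h+1}/2^h$.*

**Proof** Let $\mathcal Q$ be an extended formulation defined by equations and by inequalities $g_1\ge0,\dots,g_r\ge0$. Take an affine function that is nonnegative on $\mathcal R$. By Farkas' lemma, its pullback to $\mathcal Q$ has the form $\lambda_0+\sum_\ell\lambda_\ell g_\ell$ with nonnegative coefficients. If the function vanishes somewhere on $\mathcal R$, then $\lambda_0=0$. Since $\mathcal R$ is bounded and is not a point, the constant $1$ is a sum of two nonnegative affine functions that each vanish somewhere on $\mathcal R$. We may therefore always take $\lambda_0=0$.

Choose a preimage in $\mathcal Q$ of each test point. Let $T_\ell$ be the set of test points at whose preimage $g_\ell>0$. Given $(b,j)$ and $\varepsilon$, Proposition 1 allows us to write $L_{b,j,\varepsilon}=\sum_\ell\lambda_\ell g_\ell$ on $\mathcal Q$. By Lemma 1(i), there is an index $\ell$ with $\lambda_\ell>0$ and $(b,j)\in T_\ell$. For this index, $L_{b,j,\varepsilon}$ is positive on all of $T_\ell$. Consequently,

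$$1\le\sum_{\ell:\ (b,j)\in T_\ell}\Pr\big(L_{b,j,\varepsilon}>0\text{ at all points of }T_\ell\big).$$

Summing over the test points and applying Lemma 3 gives $q^{h+1}\le r\,2^h$. □

### 4.2 Few commodities

We now find chain polytopes among the affine images of faces of $\mathcal P$. In this subsection and the next, $B=q+1$ and $I=\{1,\dots,q\}$. For $\ell\ge1$, $k\ge0$ and $i\in I$, let

$$V\big(\ell,(k,i)\big)=\begin{cases}B^k&\text{if }\ell=k,\\ (i+1)B^k&\text{if }\ell=k+1,\\ 1&\text{otherwise.}\end{cases} \tag{7}$$

Both constructions work for every permitted choice of the bounds $N_a$.

**PROPOSITION 3** *If $q=\lfloor n/(m+1)\rfloor\ge2$, there is an instance with $m$ commodities, $n$ toll arcs and reservation prices in $\{1,\dots,(q+1)^m\}$ for which $\operatorname{xc}(\mathcal P)\ge q^{m+1}/2^m$.*

**Proof** Label $(m+1)q$ of the arcs by the pairs $(k,i)$ with $0\le k\le m$ and $i\in I$. Set $v^\ell_{(k,i)}=V(\ell,(k,i))$. On any remaining arc, set all reservation prices to $1$.

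By (1) and (2), the inequalities

$$\sum_{i\in I}x^k_{(k,i)}\le1\quad(1\le k\le m),\qquad\quad s^{k+1}\ge\sum_{a\in\mathcal A}\big(v^{k+1}_ax^k_a-p^k_a\big)\quad(1\le k<m)$$

are valid. The second group consists of SSP inequalities, namely (21) of [10] with $\mathcal S=\emptyset$. Let $\mathcal F$ be the face on which all these inequalities are tight. With $h=m$, map it linearly by

$$z_{ki}=x^k_{(k,i)},\qquad y_{ki}=B^kx^k_{(k,i)}-p^k_{(k,i)},\qquad w_j=t_{(0,j)}.$$

In a feasible solution on $\mathcal F$, commodity $k$ uses some arc $(k,d_k)$. Thus $s^k=B^k-t_{(k,d_k)}\in[0,B^k]$. For $k<m$, the tight SSP inequality gives

$$s^{k+1}=(d_k+1)B^k-t_{(k,d_k)}=s^k+d_kB^k.$$

Hence $s^k=\sigma_k$, with $c=s^1$. Further, $w_j\ge(j+1-c)^+$ by (1) and (2). The image of the solution is therefore admissible.

Conversely, let $(d,c)$ be a test point. Set $t_{(k,d_k)}=B^k-\sigma_k$ for $k\ge1$, set $t_{(0,j)}=(j+1-c)^+$ for $j\in I$, and set all other tolls to their upper bounds. These tolls satisfy (1). Assign commodity $k$ to arc $(k,d_k)$, where its surplus is $\sigma_k\ge1$. Its alternatives are as follows.

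- If $k\ge2$, arc $(k-1,d_{k-1})$ also gives surplus $\sigma_k$.
- If $k=1$, arc $(0,j)$ gives surplus $\min\{j+1,c\}\le\sigma_1$.
- Every other arc has either a maximal toll or reservation price $1$, and gives surplus at most $1$.

The solution is thus feasible. It lies on $\mathcal F$ and is mapped to the test point $(d,c)$. Hence the image of $\mathcal F$ is an $(m,q)$-chain polytope, and Proposition 2 applies. □

For $m=2$, these instances satisfy Assumptions 1 and 2 of [10], since all reservation prices are positive and the differences $v^2_a-v^1_a$ are not all equal.

### 4.3 Few toll arcs

Transposing table (7) exchanges the roles of tolls and surpluses.

**PROPOSITION 4** *If $q=\lfloor m/n\rfloor\ge2$, there is an instance with $m$ commodities, $n$ toll arcs and reservation prices in $\{1,\dots,(q+1)^n\}$ for which $\operatorname{xc}(\mathcal P)\ge q^n/2^{n-1}$.*

**Proof** Let $h=n-1$. Label $nq$ of the commodities by the pairs $(k,i)$ with $0\le k\le h$ and $i\in I$. Set $v_\ell^{(k,i)}=V(\ell,(k,i))$. For any remaining commodity, set all reservation prices to $1$.

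Consider first the face on which $x_1^{(0,q)}=1$ and $x_k^{(k,1)}=1$ for $1\le k\le h$. A feasible solution on this face has $t_1\le B$. For $k\ge1$, let $S_k$ be the nonempty set of digits $i$ such that commodity $(k,i)$ uses arc $k$. Comparison with arc $k+1$ shows that $t_{k+1}-t_k\ge iB^k$ for all $i\in S_k$. Therefore

$$t_{k+1}-t_k\ \ge\ B^k\max S_k\ \ge\ B^k\sum_{i\in I}x_k^{(k,i)}.$$

Let $\mathcal F$ be the subface on which the two outer expressions are equal for all $k$. A feasible solution on $\mathcal F$ has $S_k=\{1,\dots,d_k\}$ for some $d_k\in I$, and $t_{k+1}=t_k+d_kB^k$. Hence $t_k=\sigma_k$, with $c=t_1$. Its image under the linear map

$$z_{ki}=x_k^{(k,i)}-x_k^{(k,i+1)},\qquad y_{ki}=p_k^{(k,i)}-p_k^{(k,i+1)},\qquad w_j=s^{(0,j)}$$

is admissible. Here variables with index $(k,q+1)$ are read as zero.

Conversely, let $(d,c)$ be a test point, and set $t_\ell=\sigma_\ell$. Then $1\le t_\ell\le B^\ell=v_\ell^{(\ell-1,q)}\le N_\ell$. In particular, a reservation price of $1$ never gives a positive surplus.

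For $k\ge1$, commodity $(k,i)$ has surplus $B^k-\sigma_k\ge0$ on arc $k$, and that amount plus $(i-d_k)B^k$ on arc $k+1$. Assign it to arc $k$ if $i\le d_k$, and to arc $k+1$ otherwise. Assign $(0,j)$ to arc $1$ if $j\ge c$, and let all other commodities travel toll-free. This solution is feasible, lies on $\mathcal F$, and is mapped to $(d,c)$. The image of $\mathcal F$ is thus an $(n-1,q)$-chain polytope, and Proposition 2 applies. □

Taking $q=3$ gives $X(3n,n)\ge2(3/2)^n$. The size can thus be exponential in $m+n$ itself.

### 4.4 A matching formulation

Consider now an arbitrary instance. Add a fictitious commodity $0$ with $v^0_a=0$ for every option $a$. Treating the surpluses as free variables, let

$$\mathcal D=\big\{(\mathbf s,\mathbf t)\in\mathbb R^{m+1}\times\mathbb R^{n+1}:\ t_0=0,\ \ s^k+t_a\ge v^k_a\ \ (0\le k\le m,\ 0\le a\le n)\big\}.$$

This is a pointed polyhedron of dimension $m+n+1$. For a vertex $\omega$, let $E(\omega)$ be the set of pairs $(k,a)$ whose constraint is tight. Put $\nu(\omega)=|E(\omega)|-m-n\ge1$.

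The next lemma is a weighted form of the vertex bound for dual transportation polyhedra (Balinski and Russakoff [3]). Its proof uses their known relation to subdivisions of a product of simplices (see Develin and Sturmfels [5]).

**LEMMA 4** *The sum of $\nu(\omega)$ over the vertices of $\mathcal D$ is at most $\binom{m+n}{m}$.*

**Proof** The cones generated by the tight constraint vectors at distinct vertices are full-dimensional and have disjoint interiors. Their sections

$$C(\omega)=\operatorname{conv}\{(\mathbf e_k,\mathbf e_a):(k,a)\in E(\omega)\}$$

are therefore $(m+n)$-dimensional polytopes with disjoint interiors. They lie in the product of an $m$-simplex and an $n$-simplex. After deletion of the two coordinates of index $0$, this product has volume $1/(m!\,n!)$, and a full-dimensional lattice simplex has volume at least $1/(m+n)!$.

All $|E(\omega)|$ generators of $C(\omega)$ are vertices of it. Start with a full-dimensional simplex on $m+n+1$ of them, and add the others one at a time. Each new point lies outside the current hull, so it adds at least one full-dimensional lattice simplex. Thus $C(\omega)$ has volume at least $\nu(\omega)/(m+n)!$. Summing over $\omega$ gives the bound. □

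Let $\Omega$ be the set of vertices of the face $s^0=0$ of $\mathcal D$. On this face all coordinates are nonnegative. At a vertex $\omega\in\Omega$, each toll appears in a tight constraint, so $0\le t_a^\omega\le N_a$.

A *basic solution* for $\omega\in\Omega$ is obtained as follows. Choose a set $O\subseteq\mathcal A$ of *open* arcs. Set $t_a=t_a^\omega$ on open arcs and $t_a=N_a$ on the others. Assign each $k\in\mathcal K$ to an option $a\in O\cup\{0\}$ with $(k,a)\in E(\omega)$. The constraints of $\mathcal D$ show that every such solution is feasible.

**LEMMA 5** *The polyhedron $\mathcal P$ is the convex hull of the basic solutions.*

**Proof** Take a feasible solution in which commodity $k$ uses option $a(k)$. With $s^0=t_0=0$, its vector $(\mathbf s,\mathbf t)$ lies in the face $\mathcal G$ of $\mathcal D$ on which $s^0=0$ and all pairs $(k,a(k))$ are tight.

A recession direction of $\mathcal G$ is nonnegative, and vanishes except on the tolls of unused arcs. Hence there is a convex combination $\bar{\mathbf t}$ of the toll vectors at vertices of $\mathcal G$ such that $\bar t_a=t_a$ on used arcs and $\bar t_a\le t_a\le N_a$ on unused arcs. For an unused arc, write $t_a=(1-\beta_a)\bar t_a+\beta_aN_a$ with $\beta_a\in[0,1]$.

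Draw a vertex $\omega$ according to this convex combination. Independently, close each unused arc $a$ with probability $\beta_a$. Leave the other arcs open and keep the assignment. The result is a basic solution, and its expectation is the given solution. □

We now encode basic solutions as paths, following the usual passage from dynamic programs to linear programs (Martin et al. [13]).

**PROPOSITION 5** *Every instance satisfies $\operatorname{xc}(\mathcal P)\le2^{\mu+3}\,n\binom{m+n}{m}$, where $\mu=\min\{m,n\}$.*

**Proof** For each $\omega\in\Omega$, we construct an acyclic network whose links carry vectors. The sums of these vectors along source-sink paths will be exactly the basic solutions for $\omega$. Write $E=E(\omega)$ and $\nu=\nu(\omega)$.

(i) Suppose that $m\le n$. A path scans the options $a=0,\dots,n$, and its current node records the set $U\subseteq\mathcal K$ of commodities already assigned. For $a\ge1$, the path first closes or opens the arc, through a link that contributes the corresponding toll. If $a$ is closed, the path moves to the next option.

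If $a$ is open or $a=0$, the path examines in turn each $k\in\mathcal K$ with $(k,a)\in E$. It either skips $k$ or, provided $k\notin U$, adds $k$ to $U$. The latter link contributes $x^k_a=1$ and $p^k_a=t_a^\omega$ when $a\ge1$. The source has $U=\emptyset$ and the sink has $U=\mathcal K$. The number of links is at most

$$2^m(2n+2|E|)=2^{m+1}(2n+m+\nu)\le2^{m+3}n\nu.$$

(ii) Suppose that $n<m$. Create one branch for each set $O$ that leaves every commodity a tight option in $O\cup\{0\}$. The first link of the branch contributes all the tolls, together with the variables of the commodities that occur in exactly one pair of $E$. Each other commodity of $\mathcal K$ then chooses its option through a bundle of parallel links.

Every $k\in\{0,\dots,m\}$ occurs in $E$. The commodities that occur at least twice therefore account for at most $2(|E|-m-1)=2(\nu+n-1)\le2n\nu$ pairs. The number of links is at most $2^n(1+2n\nu)\le2^{n+3}n\nu$.

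In either case, place the networks of all $\omega\in\Omega$ in parallel. The unit flows in an acyclic network form the convex hull of its source-sink paths, and are described by equations and one nonnegativity constraint per link. By Lemma 5, this flow polytope maps onto $\mathcal P$. Lemma 4 gives the bound on its size. □

**Proof of Theorem 1** The upper bounds follow from Proposition 5, and the explicit lower bound for $m=2$ from Proposition 3.

Suppose that $m\le n$, and let $\kappa=n/(m+1)$. Then $X(m,n)\ge(\kappa/4)^{m+1}$. This follows from Proposition 3 if $\kappa\ge2$, and from $X(m,n)\ge1$ otherwise. Since $16e<44$,

$$n\binom{m+n}{m}=(m+1)\binom{m+n}{m+1}\le2^{m+1}(2e\kappa)^{m+1}\le44^{m+1}X(m,n).$$

If $n<m$, let $\kappa=m/n$. In the same way, Proposition 4 gives $X(m,n)\ge(\kappa/4)^n$. Hence

$$n\binom{m+n}{n}\le2^n(2e\kappa)^n\le44^nX(m,n).\qquad\square$$

## 5 Two variants

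### 5.1 Triangle and monotonicity constraints

The model $\mathcal{CP}^*$ of [10] uses a common toll bound $N=\max_{k,a}v^k_a$ and adds two requirements. Tolls must satisfy the triangle inequality, and the toll on a stretch of highway must be at least the toll on any part of it. The lower bounds persist in this model, even when the costs come from an actual highway. As in [10], a path whose fixed cost exceeds the toll-free cost carries no flow.

**PROPOSITION 6** *Under the respective hypotheses of Propositions 3 and 4, the same lower bounds hold for the convex hull of $\mathcal{CP}^*$ on a highway with $2n$ entry-exit nodes and $m$ commodities. The fixed cost of each path may be taken to be the sum of an entry cost, road costs and an exit cost.*

**Proof** Start from either instance, with $N_a=u^k=N$. Number the highway nodes $1,\dots,2n$. The road between $2a-1$ and $2a$ costs $0$, and all other roads cost $N+1$. Entry costs $0$ at odd nodes and $N+1$ at even nodes. For commodity $k$, exit costs $N-v^k_a$ at node $2a$, and $N+1$ at odd nodes. Only the arcs $(2a-1,2a)$ can carry flow, and their reservation prices are the $v^k_a$.

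Given tolls in $[0,N]$ on these $n$ arcs, charge any other entry-exit pair the largest of the given tolls on the stretch between its endpoints, or zero if there is none. These tolls satisfy the triangle and monotonicity constraints. Every feasible solution of the original instance thus extends to one of $\mathcal{CP}^*$. Conversely, every solution of $\mathcal{CP}^*$ restricts to one of the original instance. Hence the hull of $\mathcal{CP}^*$ projects onto $\mathcal P$. □

### 5.2 Formulations that only predict the revenue

A description of $\mathcal P$ handles every linear objective, whereas the manager cares only about revenue. Call a polyhedron $\mathcal Q$, equipped with affine functions $\varphi^k$, *revenue-exact* if

$$\max_{\mathcal Q}\sum_{k\in\mathcal K}\eta^k\varphi^k=\max_{\mathcal P}\sum_{k\in\mathcal K}\eta^k\rho^k\qquad\text{for all }\eta\ge0.$$

The polyhedron and the functions may depend on the costs, but not on the demands. This covers any system of demand-independent cuts that closes the integrality gap for all demands. The proof of the following bound is given in the appendix.

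**PROPOSITION 7** *If $q=\lfloor m/(3n)\rfloor\ge2$, there is an instance with $m$ commodities and $n$ toll arcs for which every revenue-exact polyhedron has size at least $2(q/2)^{\lceil n/2\rceil}$. Its reservation prices are nonnegative integers, and each commodity has a positive reservation price on at most two arcs.*

The bound is $\Omega(m^{\lceil n/2\rceil})$ for fixed $n$, and $2^{\Omega(n)}$ for $m=9n$.

## 6 Conclusion

When either the number of commodities or the number of toll arcs is fixed, Theorem 1 gives the worst-case extension complexity of clique pricing up to a constant factor. Completing the two-commodity study of [10] by an explicit linear program requires a cubic number of inequalities in the worst case, and each further commodity raises the exponent by one. These bounds concern the size of formulations. They do not limit the speed of separation routines, or the usefulness of partial descriptions on typical data.

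Two questions remain. When $m$ and $n$ grow together, the bounds of Theorem 1 differ by a factor $2^{O(\min\{m,n\})}$. For revenue-exact formulations with fixed $n\ge2$, we have only located the exponent of $m$ between $\lceil n/2\rceil$ and $n$.

## Appendix. Proof of Proposition 7

We construct an instance in which the optimal face for some strictly positive demand vector maps onto a chain polytope, using the revenues $\rho^k$ alone.

Let $h=\lceil n/2\rceil-1$, $B=2q+1$ and $H=B^{h+1}$. Put $I=\{q+1,\dots,2q\}$ and $I'=\{1,\dots,q\}$. We use $2h+1\le n$ arcs, named $1,\dots,h+1$ and $1',\dots,h'$. The commodities are listed below in groups, and $\mathcal P$ always denotes the hull of the complete instance. Unspecified reservation prices are zero.

**Optimal faces.** For $\mathcal K'\subseteq\mathcal K$, call a face $\mathcal F$ of $\mathcal P$ *$\mathcal K'$-optimal* if it is the set of maximizers for a demand vector whose support is exactly $\mathcal K'$. The face $\mathcal P$ is $\emptyset$-optimal. A function of the feasible solutions on $\mathcal F$ is *known* if it agrees there with an affine function of the revenues of $\mathcal K'$. We repeatedly use the following fact.

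> (∗) Let $\mathcal F$ be $\mathcal K'$-optimal, and let $\mathcal K''$ be a possibly empty set of further commodities. Let $g$ be an affine function of the revenues of $\mathcal K'\cup\mathcal K''$ with positive coefficients on $\mathcal K''$. Then the maximizers of $g$ on $\mathcal F$ form a $(\mathcal K'\cup\mathcal K'')$-optimal face.

Indeed, $\mathcal P$ has finitely many vertices, so it suffices to add to $g$ a large multiple of the objective that defines $\mathcal F$.

With each test point $(d,c)\in I^h\times I$ we associate a *reference solution*. Its tolls are

$$t_k=\sigma_k\quad(1\le k\le h+1),\qquad t_{k'}=\sigma_k+(B-d_k)B^k\quad(1\le k\le h),$$

and any other tolls are at their upper bounds. Each commodity takes a best option, with ties resolved in favour of the highest toll. The reservation prices below force $N_1\ge2q$, and $N_a\ge H$ on the other named arcs, so these solutions are feasible. Every face that we construct will contain all of them.

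**Pinning a toll difference.** Let $\alpha$ be an option whose toll is known and less than $H$ on the current face. Let $\beta$ be another arc, let $J=\{j_1<\dots<j_l\}$ be a set of positive integers, and put $\delta=t_\beta-t_\alpha$.

The step $\operatorname{Pin}(\alpha,\beta,J)$ uses one new commodity for each $j\in J$. If $\alpha\ne0$, this commodity has reservation prices $H$ on $\alpha$ and $H+j$ on $\beta$. It must take one of these two arcs, since $\alpha$ gives it a positive surplus. If $\alpha=0$, it has reservation price $j$ on $\beta$, and it pays nothing unless it takes $\beta$. In both cases it can take $\beta$ only if $\delta\le j$, and its revenue $\rho^{(j)}$ satisfies

$$\rho^{(j)}-t_\alpha=\delta\,[\text{it takes }\beta].$$

With the convention $1/j_{l+1}=0$, it follows that

$$g:=\sum_{i=1}^l\Big(\frac1{j_i}-\frac1{j_{i+1}}\Big)\big(\rho^{(j_i)}-t_\alpha\big)\le1.$$

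Equality holds exactly when $\delta\in J$ and all the new commodities with $j\ge\delta$ take $\beta$. The reference solutions attain equality in each application below, so (∗) allows us to pass to the face $g=1$. On this face, $\rho^{(j)}-t_\alpha=\delta\,[\delta\le j]$. Taking differences shows that each indicator $[\delta=j]$ is known. Hence every function of $\delta$ is known, and so is $t_\beta$.

**The construction.** First apply $\operatorname{Pin}(0,1,I)$. Then $c=t_1\in I$, and all the functions $w_j=(j+1-c)^+$ are known. Next, for $k=1,\dots,h$, perform the following steps. At the start of round $k$, the toll $t_k=\sigma_k$ is known and satisfies $0<\sigma_k<B^k$.

(i) Apply $\operatorname{Pin}(k,k+1,B^kI)$ and $\operatorname{Pin}(k,k',B^kI')$. Then

$$t_{k+1}=t_k+d_kB^k,\qquad t_{k'}=t_k+d'_kB^k$$

for some $d_k\in I$ and $d'_k\in I'$. Both tolls are less than $H$. All functions of $d_k$ and all functions of $d'_k$ are known. In particular, $z_{ki}=[d_k=i]$ is known.

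(ii) Apply $\operatorname{Pin}(k',k+1,B^k\{1,\dots,2q-1\})$. All functions of $d_k-d'_k$ become known, and therefore so does

$$(d_k+d'_k-B)^2=2d_k^2+2(d'_k)^2-(d_k-d'_k)^2-2B(d_k+d'_k)+B^2.$$

Apply (∗) to the negative of this function, with $\mathcal K''=\emptyset$. On the resulting face, $d'_k=B-d_k$.

(iii) For each $i\in I$, use a new commodity with reservation price $(i+1)B^k$ on arc $k+1$. For each $i\in I'$, use one with reservation price $(i+1)B^k$ on arc $k'$. Since $0<\sigma_k<B^k$, these commodities take their arcs exactly when $d_k\le i$ and $d'_k\le i$, respectively. Thus $d'_k$ of them take arc $k+1$, and $q+1-d'_k$ take arc $k'$. Their revenues add up to

$$(q+1)\,t_k+B^kd'_k\,(B+q+1-2d'_k),$$

which is already known. Apply (∗) to the sum of their revenues minus this known function. The difference vanishes on the current face, so the face is unchanged and the new commodities join $\mathcal K'$. The functions $t_{k+1}[d_k\le i]$, for $i\in I$, are now known. Taking differences shows that $(\sigma_k+iB^k)z_{ki}$ is known, and hence so is $y_{ki}=\sigma_kz_{ki}$.

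The construction uses $q+h(6q-1)\le3nq\le m$ commodities. Any remaining commodities have zero revenue, and join $\mathcal K'$ by (∗). The final face $\mathcal F$ is thus optimal for a demand vector $\eta^*$ whose entries are all positive.

All coordinates of $(\mathbf w,\mathbf y,\mathbf z)$ are known on $\mathcal F$. Every feasible solution on $\mathcal F$ gives a test point, and the reference solutions give all test points. Hence $\rho(\mathcal F)$ maps affinely onto an $(h,q)$-chain polytope.

Finally, let $(\mathcal Q,\varphi)$ be revenue-exact. The polyhedra $\varphi(\mathcal Q)$ and $\rho(\mathcal P)$ have the same support function on a neighbourhood of $\eta^*$. The subdifferential of a support function at $\eta^*$ is the face that maximizes $\eta^*$, so this face equals $\rho(\mathcal F)$ for both polyhedra. A face of $\mathcal Q$ therefore maps onto $\rho(\mathcal F)$. By Proposition 2, the size of $\mathcal Q$ is at least $q^{h+1}/2^h=2(q/2)^{\lceil n/2\rceil}$. □
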